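# The exact limit of linear accessibility in low-noise feature superposition

Claude

*Autonomous unpublished manuscript*

**Abstract.** A random dictionary makes $k$ active features out of $m$ linearly accessible in $O(k\log m)$ dimensions. We determine what is possible when the dictionary, the probes and the thresholds are all learned. Let the noise level $\sigma$ tend to zero while $d/k$ grows more slowly than any power of $1/\sigma$, and define the load $\lambda=2k\ln(m/k)/(d\ln(1/\sigma))$. For positive coefficients, the largest fraction of active features that a sparse layer of threshold probes can recover is exactly $e^{-\lambda}$ for $\lambda\le1$, and $1/(e\lambda)$ for $\lambda\ge1$. For sign-symmetric coefficients it is zero. For positive coefficients, any fixed recall below one therefore needs only $o(k\log(m/k))$ dimensions. Yet one decoding step never reads more than a fraction $1/(2e)$ of the information that the representation could carry. We also show that at noise of order $1/\sqrt{\log(m/k)}$, learning saves at most a factor of two in the joint budget for interference and noise if recall must tend to one.

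## 1 Introduction

In feature superposition, a $d$-dimensional vector stores a few active features out of $m\gg d$ (Elhage et al., 2022). A feature is linearly accessible if one linear probe, followed by a threshold, detects it. This is how a neuron in the next layer, or the encoder of a standard sparse autoencoder (SAE), reads a feature. Such encoders can fail where iterative sparse inference succeeds (Barin-Pacela et al., 2026).

Accessibility on all $k$-sparse inputs requires a dimension nearly quadratic in $k$, for every dictionary (Garg et al., 2026). On a typical input, Vompa (2026) shows that $O(k\log m)$ dimensions suffice for a random dictionary with a matched filter. Sharp thresholds of this order are known for Gaussian dictionaries (Li et al., 2026; see also Fletcher et al., 2009; Joseph and Barron, 2014). Ivanitskiy et al. (2026) give guarantees for nearly tight frames of low coherence.

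These per-input results assume a geometry, whereas a network can learn one. A threshold also ignores negative interference on inactive features, however large it is. Limits for learned systems therefore do not follow from the usual bounds on the size of inner products. They are needed to decide whether the failures of one-step encoders could be removed by better weights.

We allow all weights to be arbitrary and prove the following.

- At low noise, the optimal recall is $e^{-\lambda}$ up to load one and $1/(e\lambda)$ beyond it (Theorem 1). The upper bound holds for every dictionary and every sparse threshold encoder. A union of orthogonal cones attains it.
- All positive coefficient distributions have the same optimal recall. Sign-symmetric distributions have optimal recall zero.
- At the noise scale considered by Vompa (2026), recall tending to one requires $(k/d+\sigma^2)\ln(m/k)\le1+o(1)$, even for TopK encoders (Theorem 2). For unit coefficients, random dictionaries are within a factor of two of this bound.

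## 2 Theory: learned dictionaries and encoders

We write $L=\ln(m/k)$ and $\ell=\ln(1/\sigma)$. Entropy $H$, differential entropy $h$ and mutual information $I(\cdot\,;\cdot)$ are measured in nats.

### 2.1 Linear encoding

**Definition 1 (Linear encoding of a random input).** Fix a coefficient distribution $P_x$ on $[-1,1]$, and let $a_1,\dots,a_m\in\mathbb R^d$ be arbitrary unit vectors. An input consists of a Poisson number of *activations*, with mean $k$. These are independent pairs $(j,c)$, with $j$ uniform on $[m]$ and $c\sim P_x$ independent of $j$. The input is encoded as

$$y=\sum_{(j,c)}c\,a_j+z,$$

where $z\sim\mathcal N(0,\sigma^2I_d)$ is independent noise.

The Poisson count makes different features independent. Only a fraction $O(k/m)$ of the activations repeat a feature.

### 2.2 One-step decoding

**Definition 2 (One-step encoder).** A one-step encoder has arbitrary probes $b_i\in\mathbb R^d$ and thresholds $\tau_i\in\mathbb R$, and outputs

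$$\widehat S(y)=\{i\in[m]:\langle b_i,y\rangle>\tau_i\}.$$

Its *recall*, written $\mathrm{rec}$, is the expected number of activations $(j,c)$ with $j\in\widehat S(y)$, divided by $k$. A sequence of encoders is *sparse* if $\mathbb P(|\widehat S(y)|>Kk)\to0$ for some constant $K$.

This covers matched filters and untied ReLU or JumpReLU encoders with one unit per feature. Sparsity is a weak requirement, since it allows most of the output to be false positives.

### 2.3 The low-noise scenario

We consider parameter sequences with

$$k\to\infty,\qquad \sigma\to0,\qquad \frac dk\to\infty,\qquad \ln\frac dk=o(\ell),\qquad \frac{2kL}{d\ell}\to\lambda\in(0,\infty).\tag{1}$$

One example is $d\approx k\ell$ and $m\approx ke^{\lambda\ell^2/2}$, with $k$ growing at any rate. Condition (1) implies $L/\ell\to\infty$ and $\ln L=o(\ell)$.

Two general facts limit recall in this regime. The first concerns a probe whose interference is often small but sometimes enormous. After conditioning on a little information, such a probe has small variance about as often as it has small interference.

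**Lemma 1 (Interference constraint).** For each $\gamma\in(0,1)$ there is a constant $V\ge1+4/\gamma^2$ with the following property. Let $X$ be a square-integrable random vector in $\mathbb R^d$, and let $\sigma>0$. There is a finite-valued function $U$ of $X$ with

$$H(U)\le\gamma\bigl(1+\ln\det(I_d+\sigma^{-2}\operatorname{Cov}X)\bigr)$$

such that $\Gamma_U=\sigma^2I_d+\operatorname{Cov}(X\mid U)$ satisfies

$$\mathbb P(\beta^\top\Gamma_U\beta\le V)\ \ge\ \mathbb P(\langle\beta,X\rangle\in T)-2\gamma$$

for every $\beta$ with $\sigma\|\beta\|\le2/\gamma$ and every interval $T$ of length $2$.

The second fact is that the output of a threshold layer can be described with half the precision of its input. Observing a vector of covariance $\Sigma$ through Gaussian noise of covariance $\Gamma$ can convey $\frac12\ln(\det(\Gamma+\Sigma)/\det\Gamma)$ nats. The coefficient below is $\frac14$.

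**Lemma 2 (Precision constraint).** Let $X$ have covariance $\Sigma$, and let $\Gamma\succ0$. Let $f_i$, $i\in O\subseteq[m]$, be affine functions whose gradients satisfy $\beta_i^\top\Gamma\beta_i\le V$. Fix $M>0$ and an integer $1\le J\le d$, and let $E$ be the event that at most $M$ of the values $f_i(X)$ are positive. There is a list $\mathcal L\subseteq O$, computed from $X$ and independent randomness, with

$$I(X;\mathcal L)\le\frac14\ln\frac{\det(\Gamma+\Sigma)}{\det\Gamma}+\ln\binom{m+J}{J}+\frac d2\ln\Bigl(\frac{6d}{J}+\frac{3M^2V}{J^2}\Bigr).$$

Its number of errors,

$$Z=\#\{i\in O\setminus\mathcal L:f_i(X)\ge1\}+\#\{i\in\mathcal L:f_i(X)\le0\},$$

satisfies $\mathbb E[Z\mathbf 1_E]\le J$.

**Theorem 1 (Exact recall law).** Assume (1), and let

$$\varphi(\lambda)=\begin{cases}e^{-\lambda},&\lambda\le1,\\ 1/(e\lambda),&\lambda\ge1.\end{cases}$$

(a) For every $P_x$, every sequence of dictionaries and every sparse sequence of one-step encoders, $\limsup\mathrm{rec}\le\varphi(\lambda)$.

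(b) If $P_x((0,1])=1$, there are dictionaries and sparse one-step encoders with $\mathrm{rec}\to\varphi(\lambda)$ and $o(k)$ expected false positives.

(c) If $P_x$ is symmetric about zero, then $\mathrm{rec}\to0$ for every sequence as in (a).

To prove (a), we let small batches of features arrive one after another. A probe with recall $r$ remains undisturbed by $u$ inputs' worth of batches with probability at least about $r^u$. By the two lemmas, each feature detected by an undisturbed probe adds about $4L$ to a log-determinant. The total growth of that log-determinant is at most about $2d\ell$. Hence the average over probes of $\int_0^\infty r^u\,du=1/\ln(1/r)$ is, in effect, at most $1/\lambda$. The ordering idea comes from the Caro–Wei bound (Alon and Spencer, 2016) and the acyclic-subgraph bound in index coding (Bar-Yossef et al., 2011).

**Corollary 1 (Dimension and information).** Assume (1) and positive coefficients. A limiting recall of at least $r\in[1/e,1)$ is attainable by sparse one-step encoders if and only if

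$$d\ge(1-o(1))\,\frac{2k\ln(m/k)}{\ln(1/r)\,\ln(1/\sigma)}.$$

Every sparse sequence satisfies $\mathrm{rec}\cdot kL\le\bigl(\frac1{2e}+o(1)\bigr)d\ell$, and equality is attainable for $\lambda\ge1$.

The first statement inverts $\varphi$, and the second uses $\lambda\varphi(\lambda)\le1/e$. Each recovered feature carries about $L$ nats. The Gaussian channel capacity is $\frac d2\ln(1+k/(d\sigma^2))\sim d\ell$, so one step reads at most about $18.4\%$ of it.

Part (b) is proved in Section 3. The lemmas and parts (a) and (c) are proved in Appendix A.

### 2.4 The lossless scenario

The savings in Corollary 1 come from missing a fixed fraction of the features. We next require recall tending to one, at noise of order $1/\sqrt L$. Here we also allow a common threshold $\Theta$ that depends arbitrarily on the input:

$$\widehat S(y)=\{i:\langle b_i,y\rangle-\tau_i>\Theta(y)\}.\tag{2}$$

This includes TopK encoders with distinct units.

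**Theorem 2 (Joint interference and noise budget).** Let $k,L\to\infty$, with $kL/d\to R_{\rm int}$ and $\sigma^2L\to R_{\rm noise}$, both in $(0,\infty)$.

(a) If a sparse sequence of encoders of the form (2) has $\mathrm{rec}\to1$, for any dictionaries and any $P_x$, then $R_{\rm int}+R_{\rm noise}\le1$.

(b) If all coefficients equal one and $R_{\rm int}+R_{\rm noise}<1/2$, there are sparse matched-filter encoders with $\mathrm{rec}\to1$.

Part (b) is the standard calculation for random dictionaries and is included for comparison. Part (a) shows that the trade-off between the two budgets, observed by Vompa (2026) for random directions, constrains every learned system. Lossless one-step decoding reads at most one nat per dimension, however small the constant $R_{\rm noise}$ is. The proof is in Appendix B.

## 3 Construction: attaining the limit

We place the features on cones in orthogonal subspaces, so that interference is never positive. A feature is then recovered whenever it is alone in its subspace. This is the collision rule of slotted ALOHA (Roberts, 1975), and it accounts for the factor $1/e$.

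*Proof of Theorem 1(b).* Fix $\varepsilon>0$, and let $\lambda_0=\min(\lambda,1)$. Reserve one coordinate. From the other coordinates, form $B$ disjoint blocks of dimension $D$, where

$$D=\Bigl\lceil\frac{2(1+\varepsilon)L}{\ell}\Bigr\rceil\to\infty,\qquad B=\Bigl\lfloor\frac{d-1}{D}\Bigr\rfloor\sim\frac{k}{(1+\varepsilon)\lambda}.$$

Distribute $\lfloor m\lambda_0/\lambda\rfloor$ features evenly among the blocks. The remaining features point along the reserved coordinate, and their units never fire. Each block holds $O(e^L)$ features. Its number of activations is Poisson, with mean tending to $(1+\varepsilon)\lambda_0$.

Let $\mu=\sigma L$ and $\delta=\sqrt{2\mu}$. By comparing volumes, a maximal $\delta$-separated subset of the unit ball of $\mathbb R^{D-2}$ has at least

$$\delta^{-(D-2)}=e^{(1+\varepsilon-o(1))L}$$

points. Lift them to the upper unit hemisphere in $\mathbb R^{D-1}$, which does not decrease distances. The features of a block can thus be assigned unit vectors $u_j$ with $\langle u_i,u_j\rangle\le1-\mu$ for $i\ne j$. In the coordinates of that block, set

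$$a_j=\frac{(u_j,\,1)}{\sqrt2},\qquad b_i=\sqrt2\,(u_i,\,\mu-1),\qquad \tau_i=\sigma L^{3/4}.$$

Then $\langle b_i,a_i\rangle=\mu$, $\langle b_i,a_j\rangle\le0$ for all $j\ne i$, and $\|b_i\|\le2$.

An inactive unit fires only if $\langle b_i,z\rangle>\tau_i$. The expected number of false positives is therefore at most $me^{-L^{3/2}/8}=o(k)$. In particular, the sequence is sparse with $K=2$.

An activation $(i,c)$ that is alone in its block has score $c\sigma L+\langle b_i,z\rangle$. Since $c>0$, this exceeds $\tau_i$ with probability tending to one. Hence

$$\liminf\mathrm{rec}\ge\frac{\lambda_0}{\lambda}\,e^{-(1+\varepsilon)\lambda_0}.$$

Letting $\varepsilon\to0$ sufficiently slowly gives $\liminf\mathrm{rec}\ge\varphi(\lambda)$, and part (a) gives convergence. ∎

## 4 Discussion

The dictionary of Section 3 is far from nearly orthogonal. Directions within a block can be almost identical, and each probe is almost orthogonal to its own feature. Orthogonal products of small polytopes, and a preference for negative interference, were observed in trained toy models by Elhage et al. (2022). Features arranged on circles were found in language models by Engels et al. (2025). Theorem 1 shows that geometry of this kind is asymptotically optimal for one-step recall. It also shows that the benefit disappears for sign-symmetric coefficients.

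### 4.1 Limitations

The results are asymptotic, and they assume independent, equally frequent features and Gaussian noise. We do not claim that training finds the optimal dictionary, or that real models lie in regime (1). Theorem 1 assumes one unit per feature and fixed thresholds, so it does not cover TopK or feature splitting. Theorem 2 covers TopK but leaves a factor of two open. Recall is weaker than accurate estimation of every coefficient, so Corollary 1 does not improve the $\ell_\infty$ guarantee of Vompa (2026).

## 5 Conclusion

At low noise, the best one-step recall over all dictionaries and probes is an explicit function of a single load parameter. Relative to channel capacity, convexity costs a factor of two and collisions cost a factor of $e$. In this model, no choice of weights avoids either loss, and reading more requires a different decoder.

## A Upper bound on one-step recall

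We use the following standard facts (Cover and Thomas, 2006; Last and Penrose, 2017).

- *Gibbs' variational inequality:* $\mathrm{KL}(P'\|P)\ge\mathbb E_{P'}F-\ln\mathbb E_Pe^F$.
- *Maximum entropy:* $h(W)\le\frac d2\ln(2\pi e\,\mathbb E\|W\|^2/d)$ for $W\in\mathbb R^d$.
- *Mecke's formula:* the expected number of activations with a given property equals their mean number times the probability that one independently added activation has that property.

For a fixed integer $N\ge2$, a *batch* is an input with $k/N$ activations on average and noise variance $\sigma^2/N$. The sum of $N$ independent batches is a full input. The vector $X$ of a batch satisfies

$$\operatorname{tr}\operatorname{Cov}X\le(k+d\sigma^2)/N.\tag{3}$$

By Cauchy–Schwarz, an event of vanishing probability accounts for $o(k)$ activations in expectation.

### A.1 Information in a list

**Lemma 3.** Let $S$ be the set of features active in a batch. Every random list $\mathcal L\subseteq[m]$ satisfies

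$$I(S;\mathcal L)\ge L\,\mathbb E|S\cap\mathcal L|-\mathbb E|\mathcal L|.$$

*Proof.* Features belong to $S$ independently, each with probability at most $e^{-L}$. For a fixed set $A$, this gives $\ln\mathbb Ee^{L|S\cap A|}\le|A|\ln2$. Apply Gibbs' inequality with $F=L|S\cap A|$ to the law of $S$ given $\mathcal L=A$, and average over $A$. ∎

### A.2 Interference constraint

The proof is a conditioning argument in the style of Raghavendra and Tan (2012), with a log-determinant as the potential.

*Proof of Lemma 1.* For a finite-valued function $U$ of $X$, define

$$\Phi(U)=\mathbb E\ln\det(\Gamma_U/\sigma^2)+H(U)/\gamma.$$

Both terms are nonnegative. Choose $U$ with $\Phi(U)$ within $\gamma$ of the infimum. Comparison with a constant $U$ gives the bound on $H(U)$.

Let $V_0=1+4/\gamma^2$, and define $V$ by $\gamma(\ln(V/V_0)-1)=1+(\ln2)/\gamma$. Call a value $u$ *bad* if some $\beta$ and $T$ as in the lemma satisfy

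$$\pi:=\mathbb P(\langle\beta,X\rangle\in T\mid U=u)\ge\gamma\quad\text{and}\quad\beta^\top\Gamma_u\beta>V.$$

Split a bad cell according to whether $\langle\beta,X\rangle\in T$. Let $\Gamma'$ and $\Gamma''$ be the corresponding matrices for the two parts. A variable confined to $T$ has variance at most one, so $\beta^\top\Gamma'\beta\le V_0$. In particular, $\pi<1$. The law of total covariance gives $\pi\Gamma'+(1-\pi)\Gamma''\preceq\Gamma_u$.

The matrix $\Gamma_u^{-1}\Gamma'$ has an eigenvalue at most $V_0/V$. Applying $\ln x\le x-1$ to all other eigenvalues gives

$$\ln\det(\Gamma_u^{-1}\Gamma')\le\operatorname{tr}(\Gamma_u^{-1}\Gamma')-d-\bigl(\ln(V/V_0)-1\bigr),$$

$$\ln\det(\Gamma_u^{-1}\Gamma'')\le\operatorname{tr}(\Gamma_u^{-1}\Gamma'')-d.$$

Average these with weights $\pi$ and $1-\pi$. Within the cell, the expected log-determinant falls by at least $\gamma(\ln(V/V_0)-1)$, while the entropy rises by at most $\ln2$. Splitting every bad cell therefore lowers $\Phi$ by at least $\mathbb P(U\text{ is bad})$. So this probability is at most $\gamma$.

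Finally, fix $\beta$ and $T$. Cells that are not bad and have $\beta^\top\Gamma_u\beta>V$ contribute at most $\gamma$ to $\mathbb P(\langle\beta,X\rangle\in T)$. Bad cells contribute at most another $\gamma$. ∎

### A.3 Precision constraint

We describe the sum of the input and a monotone function of it, following the parametrization of Minty (1962). A related device halves the exponent in Dudley's (1974) approximation of convex bodies. Maurey's sampling method (Pisier, 1981) controls the size of the second summand.

*Proof of Lemma 2.* Replacing $X$ by $\Gamma^{-1/2}(X-\mathbb EX)$, we may assume that $\Gamma=I_d$, $\mathbb EX=0$ and $\|\beta_i\|^2\le V$. Define

$$\theta_i(x)=\min\{1,\max\{0,f_i(x)\}\},\qquad G(x)=\sum_{i\in O}\theta_i(x)\beta_i,\qquad Q=(I_d+\Sigma)^{-1/4}.$$

*Description.* On $E$, draw $J$ independent symbols. Each equals $i$ with probability $\theta_i(X)/M$ and is otherwise blank. Off $E$, let all symbols be blank. Let $\mathcal M$ be the resulting multiset, which takes at most $\binom{m+J}{J}$ values. Set

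$$\widehat G=\frac MJ\sum_{i\in\mathcal M}\beta_i,\qquad \rho=(G(X)-\widehat G)\mathbf 1_E,$$

where blanks contribute zero. On $E$, the vector $\widehat G$ is conditionally unbiased for $G(X)$, so $\mathbb E\|\rho\|^2\le M^2V/J$. With independent $\omega\sim\mathcal N(0,(J/d)I_d)$, let

$$w=QX+Q^{-1}\rho+\omega.$$

*Information.* We have $Qw=Q^2X+\rho+Q\omega$. Since $\operatorname{tr}(Q^4\Sigma)\le d$ and $Q\preceq I_d$,

$$\mathbb E\|Qw\|^2\le3(d+M^2V/J+J)\le6d+3M^2V/J.$$

Also $h(w)=h(Qw)+\frac14\ln\det(I_d+\Sigma)$. The maximum entropy bound yields

$$I(X;\mathcal M,w)\le H(\mathcal M)+h(w)-h(\omega)\le\ln\binom{m+J}{J}+\frac14\ln\det(I_d+\Sigma)+\frac d2\ln\frac{\mathbb E\|Qw\|^2}{J}.$$

This gives the required bound for any list computed from $(\mathcal M,w)$.

*Decoding.* The map $x\mapsto Q^2x+G(x)$ is the gradient of a differentiable, strongly convex function, so it is a bijection of $\mathbb R^d$. Let $X'$ solve

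$$QX'+Q^{-1}G(X')=w+Q^{-1}\widehat G,$$

and output $\mathcal L=\{i:\theta_i(X')\ge1/2\}$. On $E$,

$$Q(X'-X)+Q^{-1}(G(X')-G(X))=\omega.$$

Use $\|u+v\|^2\ge4\langle u,v\rangle$, and then the fact that clipping is nondecreasing and 1-Lipschitz:

$$\|\omega\|^2\ge4\sum_i\bigl(\theta_i(X')-\theta_i(X)\bigr)\bigl(f_i(X')-f_i(X)\bigr)\ge4\sum_i\bigl(\theta_i(X')-\theta_i(X)\bigr)^2\ge Z.$$

The last step holds because every error has $|\theta_i(X')-\theta_i(X)|\ge1/2$. Since $\mathbb E\|\omega\|^2=J$, the lemma follows. ∎

### A.4 From recall to margins

We first remove the dependence on the coefficient. Write it as $c(v)$, with $c$ nondecreasing and $v$ uniform on $(0,1)$. By Mecke's formula,

$$\mathrm{rec}=\frac1m\sum_i\int_0^1\mathbb P\bigl(\langle b_i,y\rangle+c(v)\langle b_i,a_i\rangle>\tau_i\bigr)\,dv.$$

Fix an integer $N_0$. Split each feature into $N_0$ features, according to which of $N_0$ equal intervals contains $v$. These inherit its direction, probe and threshold. The splitting multiplies $m$ and $K$ by $N_0$, and it preserves (1) and the law of $y$. From now on, $i$, $m$, $L$ and $K$ refer to the split system.

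Let $g_i$ be the infimum of $c(v)\langle b_i,a_i\rangle$ over the interval of feature $i$. Every activation of $i$ adds at least $g_i$ to its score. Define

$$r_i=\mathbb P(\langle b_i,y\rangle+g_i>\tau_i).$$

The integrand above is monotone in $v$ and lies in $[0,1]$. Comparing each interval with its neighbor gives

$$\mathrm{rec}\le\frac1m\sum_ir_i+\frac1{N_0}.\tag{4}$$

As $N_0$ is arbitrary, it suffices to bound the average of the $r_i$.

A unit with $b_i=0$ and $r_i>0$ always fires. Eventually there are at most $Kk=o(m)$ such units, so we may set their $r_i$ to zero. We rescale every other unit to have $\|b_i\|=1$.

Fix $N\ge2$ and $\gamma\in(0,1/2)$. Let $\bar r_i=r_i-N\gamma$ and $c_N=N^{-1/(N-1)}$. Call $i$ *live* if $\bar r_i\ge\gamma$.

**Lemma 4 (Margins in one batch).** Let $X$ be a batch. For live $i$ there are affine functions $f_i$, with gradients $\beta_i$, such that:

1. $\sigma\|\beta_i\|\le2/\gamma$.
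2. $f_i(X)$ lies in a fixed interval of length $2$ with probability at least $\bar r_i^{1/N}$.
3. After an activation of $i$ is added to $X$, we have $f_i\ge1$ with probability at least $c_N\bar r_i^{2/N}$.
4. With probability tending to one, at most $M=2Kk/\gamma^N$ of the values $f_i(X)$ are positive.
5. If $P_x$ is symmetric and $c_N\bar r_i^{2/N}>1/2$, then item 2 holds with probability at least $1-2\gamma$.

*Proof.* Choose $q_i$ with $\mathbb P(\langle b_i,X\rangle>q_i)=\gamma$, which is possible because of the Gaussian noise. Set

$$\zeta=\langle b_i,X\rangle-q_i,\qquad \tau'=\tau_i-Nq_i,\qquad \Delta=g_i-\tau'.$$

For independent copies $\zeta_1,\dots,\zeta_N$ of $\zeta$, we have $r_i=\mathbb P(\sum_t\zeta_t>-\Delta)$. Hence

$$\mathbb P\Bigl(\sum_t\zeta_t>-\Delta\ \text{ and }\ \zeta_t\le0\text{ for all }t\Bigr)\ge\bar r_i.\tag{5}$$

The sum has density at most $1/\sigma$, so $\Delta\ge\gamma\sigma$. Define $f_i(X)=2(\zeta-\tau')/\Delta$. This gives item 1.

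On the event in (5), every $\zeta_t$ lies in $(-\Delta,0]$. Independence gives $\mathbb P(-\Delta<\zeta\le0)^N\ge\bar r_i$, which is item 2.

On the same event, at most one $\zeta_t$ is at or below $-\Delta/2$. So $N\,\mathbb P(\zeta>-\Delta/2)^{N-1}\ge\bar r_i$, and therefore

$$\mathbb P(\zeta>-\Delta/2)\ge c_N\bar r_i^{1/(N-1)}\ge c_N\bar r_i^{2/N}.\tag{6}$$

Adding an activation of $i$ makes $f_i$ at least $2+2\zeta/\Delta$. This proves item 3.

For item 4, complete $X$ to a full input with $N-1$ further batches. If $f_i(X)>0$ and all the new batches have $\zeta>0$, then unit $i$ fires. Given $X$, the fraction of $\{i:f_i(X)>0\}$ that fires thus has mean at least $\gamma^N$. It is then at least $\gamma^N/2$ with probability at least $\gamma^N/2$. It follows that

$$\mathbb P\bigl(\#\{i:f_i(X)>0\}>M\bigr)\le2\gamma^{-N}\,\mathbb P(|\widehat S|>Kk)\to0.$$

For item 5, the variable $\langle b_i,X\rangle$ is symmetric, so (6) forces $q_i<\Delta/2$. It lies in $[-q_i,q_i]$ with probability $1-2\gamma$, and this interval has length less than $\Delta$. ∎

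### A.5 Combining the batches

Fix $n$, and let $X_1,\dots,X_n$ be independent batches with active sets $S_t$. The parameters $N,n,\gamma$ stay fixed while we take the limit (1).

Apply Lemma 1 to a batch, and write $U_t=U(X_t)$. By (3), and since $k\le d$ eventually,

$$H(U_t)\le(2\gamma+o(1))\,d\ell.\tag{7}$$

Define $\Gamma^{(t)}=\sigma^2I_d+\sum_{s\le t}\Gamma_{U_s}$. By (3) and concavity of the logarithm,

$$\mathbb E\ln\frac{\det\Gamma^{(n)}}{\det\Gamma^{(0)}}\le d\ln\bigl(1+n(2+\sigma^{-2})\bigr)=(2+o(1))\,d\ell.\tag{8}$$

Let $O_t$ be the set of live $i$ with $\beta_i^\top\Gamma_{U_s}\beta_i\le V$ for all $s<t$. This set is independent of batch $t$. Its members satisfy $\beta_i^\top\Gamma^{(t-1)}\beta_i\le nV$. By Lemma 1 and items 1 and 2 of Lemma 4,

$$\mathbb P(i\in O_t)\ge(\bar r_i^{1/N}-2\gamma)_+^{\,t-1}.\tag{9}$$

Conditionally on $\mathbf U=(U_1,\dots,U_t)$, apply Lemma 2 to $X_t$. Use $\Gamma=\Gamma^{(t-1)}$, $O=O_t$, $J=\lceil\gamma k\rceil$, the bound $nV$, and $M$ from Lemma 4. Here $\Sigma=\operatorname{Cov}(X_t\mid U_t)$, so $\Gamma+\Sigma\preceq\Gamma^{(t)}$. Let $\mathcal L_t$ be the resulting list, replaced by the empty set if it has more than $k\sqrt L$ elements.

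*Upper bound on information.* Since the earlier batches are independent of batch $t$,

$$I(S_t;\mathcal L_t)\le H(U_t)+I(X_t;\mathcal L_t\mid\mathbf U).$$

In Lemma 2, the binomial term is at most $(\gamma+o(1))kL$. The last term is $O(d\ln(d/k))$, which is $o(d\ell)$ by (1). Using (7) and $d\ell\sim2kL/\lambda$, we obtain

$$I(S_t;\mathcal L_t)\le\frac14\,\mathbb E\ln\frac{\det\Gamma^{(t)}}{\det\Gamma^{(t-1)}}+\Bigl(\gamma+\frac{4\gamma}{\lambda}+o(1)\Bigr)kL.\tag{10}$$

*Lower bound on information.* Repeated activations contribute only $O(k^2/m)=o(k)$ in expectation. Mecke's formula and item 3 therefore give

$$\mathbb E\,\#\{i\in S_t\cap O_t:f_i(X_t)\ge1\}\ge\frac{k}{Nm}\sum_{i\text{ live}}c_N\bar r_i^{2/N}\,\mathbb P(i\in O_t)-o(k).$$

By item 4, the event $E$ of Lemma 2 has probability tending to one. On $E$, the original list has size at most $M+Z$. By Markov's inequality, it is replaced with vanishing probability. Thus $\mathcal L_t$ misses at most $(\gamma+o(1))k$ of the features just counted, in expectation. Since $|\mathcal L_t|\le k\sqrt L=o(kL)$, Lemma 3 gives

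$$\frac{I(S_t;\mathcal L_t)}{kL}\ge\frac{c_N}{Nm}\sum_{i\text{ live}}\bar r_i^{2/N}\,\mathbb P(i\in O_t)-\gamma-o(1).\tag{11}$$

Sum (10) and (11) over $t$. The log-determinants telescope, and by (8) they contribute at most $(\frac12+o(1))d\ell=(1/\lambda+o(1))kL$. We conclude that

$$\limsup\ \frac{c_N}{Nm}\sum_{i\text{ live}}\bar r_i^{2/N}\sum_{t=1}^n\mathbb P(i\in O_t)\ \le\ \frac1\lambda+n\gamma\Bigl(2+\frac4\lambda\Bigr).\tag{12}$$

### A.6 Proof of Theorem 1(a)

Insert (9) into (12), take $n=N^2$, and let $\gamma\to0$. The resulting contribution of feature $i$ is a function of $r_i\in[0,1]$, equal to zero when $i$ is not live. It converges uniformly to $\frac{c_N}N\sum_{t=1}^nr_i^{(t+1)/N}$. Because $r^u$ is nonincreasing in $u$, this gives

$$\limsup\frac1m\sum_iF_N(r_i)\le\frac1{c_N\lambda},\qquad F_N(r)=\int_{2/N}^Nr^u\,du.\tag{13}$$

As $N\to\infty$, we have $c_N\to1$, and $F_N(r)$ increases to $1/\ln(1/r)$. The limit is read as $0$ at $r=0$ and as $\infty$ at $r=1$.

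With $\lambda_0=\min(\lambda,1)$, this limit is bounded below by the affine function

$$\psi(r)=\frac1{\lambda_0}+\frac{e^{\lambda_0}r-1}{\lambda_0^2}.$$

The endpoints are immediate. For $0<r<1$, put $x=\ln(1/r)-\lambda_0>-\lambda_0$. The claim becomes $1-e^{-x}\ge\lambda_0x/(\lambda_0+x)$, which follows from

$$1-e^{-x}\ge\frac{x}{1+x}=\frac{\lambda_0x}{\lambda_0+x}+\frac{(1-\lambda_0)x^2}{(1+x)(\lambda_0+x)}.$$

The continuous functions $\min(F_N-\psi,0)$ therefore increase to zero on $[0,1]$. By Dini's theorem, they converge uniformly. So (13) implies

$$\limsup\psi\Bigl(\frac1m\sum_ir_i\Bigr)\le\frac1\lambda.$$

The function $\psi$ is increasing, and $\psi(\varphi(\lambda))=1/\lambda$. Together with (4), this proves (a). ∎

### A.7 Proof of Theorem 1(c)

Fix $\varepsilon>0$, and choose $N$ with $c_N(\varepsilon/2)^{2/N}>1/2$. For small $\gamma$, every feature with $r_i\ge\varepsilon$ is live and satisfies item 5 of Lemma 4. For these features, (9) improves to $\mathbb P(i\in O_t)\ge(1-4\gamma)^{t-1}$. Letting $\gamma\to0$ in (12) gives

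$$\frac{n}{2N}\,\limsup\frac{\#\{i:r_i\ge\varepsilon\}}{m}\le\frac1\lambda.$$

Since $n$ is arbitrary, the fraction of such features tends to zero. Since $\varepsilon$ and $N_0$ are arbitrary, (4) gives $\mathrm{rec}\to0$. ∎

## B Joint budget for lossless decoding

The idea is to superpose batches with geometrically decaying weights, as in successive decoding of superposition codes (Joseph and Barron, 2014). Here this scheme is used to prove a limit on decoding.

*Proof of Theorem 2(a).* Fix $N\ge2$ and $n$, and let $\kappa=1-1/N$. Take independent batches $X_{1-N},\dots,X_n$, with active sets $S_t$ and noise vectors $z_t$. Define

$$W_0=X_{1-N}+\dots+X_0,\qquad W_t=\kappa W_{t-1}+X_t.$$

*The newest batch can be read from $W_t$.* The weights of the batches in $W_t$ lie in $[0,1]$ and sum to $N$, and $X_t$ has weight one. Such weight vectors form a polytope whose vertices are the indicators of $N$-element sets containing $t$. Thus $W_t=\sum_A\alpha_Ay_A$ is a convex combination of at most $2^{n+N}$ full inputs $y_A=\sum_{s\in A}X_s$, each containing batch $t$.

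Consider the units with

$$\langle b_i,W_t\rangle-\tau_i>\sum_A\alpha_A\Theta(y_A).$$

They include $\bigcap_A\widehat S(y_A)$ and are contained in $\bigcup_A\widehat S(y_A)$. Let $\mathcal L_t$ consist of the $\lceil2^{n+N}Kk\rceil$ units with the highest values of $\langle b_i,W_t\rangle-\tau_i$. By sparsity, $\mathcal L_t\supseteq\bigcap_A\widehat S(y_A)$ with probability tending to one. Since $\mathrm{rec}\to1$, we get $\mathbb E|S_t\cap\mathcal L_t|=k/N-o(k)$.

The list $\mathcal L_t$ is a function of $W_t$. Data processing and Lemma 3 give

$$h(W_t)-h(\kappa W_{t-1}+z_t)\ge I(S_t;\mathcal L_t)\ge\Bigl(\frac{R_{\rm int}}N-o(1)\Bigr)d.\tag{14}$$The left side is the information that $W_t$ carries about the activations of batch $t$.

*Entropy cannot grow indefinitely.* Write $\mathsf N(W)=e^{2h(W)/d}/(2\pi e)$. The entropy power inequality states that $\mathsf N(W+W')\ge\mathsf N(W)+\mathsf N(W')$ for independent vectors (Cover and Thomas, 2006).

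Let $P=k/d+\sigma^2$, and let $v_t$ be the sum of the squared weights in $W_t$. Then $v_t\le N$ and $v_t=\kappa^2v_{t-1}+1$, so $v_t\to1/(1-\kappa^2)$. By (3), $\mathsf N(W_t)\le v_tP/N$. Hence

$$\mathsf N(\kappa W_{t-1}+z_t)\ge\kappa^2\mathsf N(W_{t-1})+\frac{\sigma^2}N\ge\mathsf N(W_{t-1})\Bigl(\kappa^2+\frac{\sigma^2}{Pv_{t-1}}\Bigr).$$

We also have $\mathsf N(W_0)\ge\sigma^2$ and $\mathsf N(W_n)\le P$. Combine these bounds with (14), and let $\eta=\lim\sigma^2/P=R_{\rm noise}/(R_{\rm int}+R_{\rm noise})$. In the limit,

$$\prod_{t=1}^ne^{2R_{\rm int}/N}\Bigl(\kappa^2+\frac\eta{v_{t-1}}\Bigr)\le\frac1\eta.$$

This holds for every $n$, so $e^{2R_{\rm int}/N}\bigl(\kappa^2+\eta(1-\kappa^2)\bigr)\le1$. Expanding to first order as $N\to\infty$ gives $R_{\rm int}\le1-\eta$. That is, $R_{\rm int}+R_{\rm noise}\le1$. ∎

*Proof of Theorem 2(b).* Draw the $a_i$ independently and uniformly from the sphere. Take $b_i=a_i$ and a constant threshold $\tau\in(0,1)$ with $\tau^2>2(R_{\rm int}+R_{\rm noise})$. Let $x_j$ count the activations of feature $j$, so that $\|x\|^2/k\to1$ in probability.

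Given $x$, the error $\langle a_i,y\rangle-x_i$ is subgaussian with variance proxy $\|x\|^2/d+\sigma^2$. This follows from the bound $\mathbb Ee^{u\langle a_i,a_j\rangle}\le e^{u^2/(2d)}$, valid for fixed $a_i$ and $j\ne i$ (Vompa, 2026). The proxy tends to zero, so $\mathrm{rec}\to1$. For typical $x$, the conditional expected number of false positives is at most

$$m\exp\Bigl(-\frac{\tau^2L}{2(R_{\rm int}+R_{\rm noise})+o(1)}\Bigr)=o(k).$$

Thus $1-\mathrm{rec}+\mathbb P(|\widehat S|>2Kk)\to0$ with $K=1$, on average over dictionaries. The same then holds for some deterministic sequence of dictionaries. ∎
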